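\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Tight Bounds for Submodular Maximization with\\ $d$ Knapsacks over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A summary of recent data can be chosen by maximizing a monotone submodular function over the last $W$ elements of a stream, subject to $d$ knapsack constraints (SMDK). Wang, Li and Tan gave a $\frac{1-\varepsilon'}{2+2d}$-approximation whose memory does not depend on $W$. We show that the best approximation factor in small memory is $2\sqrt{d/3}$, up to an additive constant. We propose a deterministic framework, \textsc{ProxyWindow} (PW), whose solutions are within a factor $\min\{\sqrt{2d}+12,\ 2\sqrt{d/3}+O(1)\}$ of the optimum, however large the costs are. For fixed $d$, its memory is independent of $W$ and nearly linear in the size of the largest feasible set. We then prove that a factor of $2\sqrt{d/3}-1/3$ requires $\Omega(\sqrt W/d^{5/4})$ bits, even for randomized algorithms and additive utilities. It follows that, for large $d$, SMDK is strictly harder over sliding windows than in append-only streams.
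\end{abstract}

\section{Introduction}

Selecting a few representatives from a stream is commonly modeled as submodular maximization. A summary may have to respect several budgets at once, and it should describe only recent data. Wang, Li and Tan~\cite{WLT} combined these requirements in the problem of SMDK over sliding windows.

We say that an algorithm has \emph{factor} $\rho$ if its utility is at least $1/\rho$ times the optimum. The \textsc{KnapWindowPlus} framework (KW$^+$) of~\cite{WLT} has factor $(2+2d)/(1-\varepsilon')$. Here $\varepsilon'$ exceeds $\min(\delta,1/2)$, where $\delta$ is the largest cost, so the factor is about $2+2d$ for tiny costs and about $4+4d$ in general. This bound contains two losses: the append-only subroutine loses a factor linear in $d$, and the checkpoints that handle expiration lose another factor of two.

In this paper, we determine how much loss is necessary. Our algorithm replaces optimal elements by \emph{proxies}, which are stored elements with almost the same costs. Such a replacement can overflow a knapsack only if it involves both of the two optimal elements that are most expensive there. The knapsacks therefore define a conflict graph with just $d$ edges, which leads to a factor of order $\sqrt d$.

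The leading constant comes from expiration. The checkpoints split the optimum into an early side and a late side. An adversary can spoil a pair on opposite sides with one knapsack, by letting the cheap proxies expire. For most valuable pairs on the same side, we show that it needs two. Spoiling all pairs among $K$ elements thus takes about $3K^2/4$ knapsacks, which gives $K\approx2\sqrt{d/3}$.

We make the following contributions.
\begin{itemize}
\item We propose PW, which has factor $\min\{\sqrt{2d}+12,\ 2\sqrt{d/3}+C\}$ for an absolute constant $C$ (Theorem~\ref{thm:main}). The first term is below $4+4d$ for all $d\ge3$, and below $2+2d$ for all $d\ge7$.
\item We prove a lower bound that matches this factor up to an additive constant (Theorem~\ref{thm:lower}).
\item We show that append-only streams admit a smaller leading constant (Section~\ref{sec:discussion}).
\end{itemize}
These results are theoretical. Both $C$ and the dependence of the time and memory on $d$ are very large.

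Section~\ref{sec:problem} fixes the model. Section~\ref{sec:ps} presents the append-only subroutine, and Section~\ref{sec:pw} builds PW from it. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:related} discusses earlier work and the ideas taken from it, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\textbf{Stream and Window.}
Elements $v_1,v_2,\ldots$ arrive in an arbitrary order and are read once. At time $t$, the \emph{active} elements are $v_{t'},\ldots,v_t$, where $t'=\max(1,t-W+1)$.

\textbf{Constraints.}
Each element has costs $c_1(v),\ldots,c_d(v)\in\{0\}\cup[\gamma,1]$, not all zero. This includes the model of~\cite{WLT}, where all costs are positive. A set is \emph{feasible} if its total cost in every knapsack is at most $1$. The \emph{size} of $v$ is $\|v\|=\sum_jc_j(v)$, and $\|S\|=\sum_{v\in S}\|v\|$. Every feasible set has size at most $d$. Let $k\le d/\gamma$ be the largest number of elements in a feasible set.

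\textbf{Utility.}
The function $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $S+v$ for $S\cup\{v\}$ and $f(v|S)$ for $f(S+v)-f(S)$, and we omit braces around singletons. An oracle evaluates $f$ on any set of stored elements, including infeasible sets and expired elements. All nonzero singleton utilities lie in $[m,\theta m]$, and the algorithm knows $m$, $\theta$ and $\gamma$. The largest utility of a feasible set of active elements is $\OPT_t$. The notation $O_d(\cdot)$ hides factors that depend only on $d$, and $z_+=\max(z,0)$.

\textbf{Weights.}
Given a set $X$, the \emph{weight} $w_v$ of $v\in X$ is its marginal gain over the elements of $X$ that arrive before it. Then $w(X)=f(X)$. For every $Y\subseteq X$ and every set $Z$, submodularity and monotonicity give
\begin{equation}\label{eq:basic}
w(Y)\le f(Y)\le f(Z)+\sum_{v\in Y}f(v|Z).
\end{equation}
Inequality~\eqref{eq:basic} remains true if the weights are rounded down.

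\textbf{Parameters.}
The following quantities depend only on $d$:
\[
\sigma=\frac1{100d},\qquad Q=(200d^2+1)^d,\qquad \mu=\frac{\sigma}{4Q},\qquad h=\frac d\mu,\qquad \eta=\frac1{100h}.
\]
Let $\Gamma$ be the set of multiples of $\eta$ in $[0,2]$. An element is \emph{small} if its size is at most $\mu$, and \emph{large} otherwise. A feasible set has at most $h$ large elements.

\section{The ProxyStream Algorithm}\label{sec:ps}

In this section, we describe \textsc{ProxyStream} (PS), which reads an append-only stream and searches for a feasible set of a given target utility. We scale $f$ so that the target is $1$. To \emph{test} a set is to check whether it is feasible and has utility at least $1$. The first set to pass is kept permanently as the \emph{witness} of the instance.

There are two kinds of PS instances. One processes only small elements, and the other only large elements. Both test every element they process as a singleton. Hence an instance without a witness has processed only elements of utility less than $1$.

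\subsection{Instances for Small Elements}

The \emph{direction} of $v$ is the vector $(c_j(v)/\|v\|)_{j\in[d]}$ with each coordinate rounded up to a multiple of $\sigma/(2d)$. There are at most $Q$ directions, all in $[0,1]^d$. We write $S_q$ for the elements of $S$ with direction $q$.

A \emph{plan} assigns to each direction $q$ a budget $b_q\in[0,d]$ and a gain $g_q\in[0,3]$, both multiples of $\mu$. For every plan, the instance keeps an initially empty set $T$. An arriving element $v$ of direction $q$ is added to $T$ if
\[
\|T_q\|<b_q,\qquad b_q\,f(v|T)\ge g_q\|v\|,\qquad\text{and $T+v$ is feasible.}
\]
The set $T$ is tested after each addition.

\subsection{Instances for Large Elements}

The \emph{scale} of a number $x\in[0,1]$ is $\lfloor\log_{1+\eta}x\rfloor$ if $x\ge\gamma$, and a special symbol otherwise. The \emph{type} $\tau(v)$ lists the scales of $c_j(v)$ and of $1-c_j(v)$ for all $j$. A \emph{proxy} of $v$ is any element of the same type, possibly $v$ itself.

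The instance keeps the three structures below. When $v$ arrives, it first tests $Z+v$ for every node $Z$ of the forest, and $\{p,v\}$ for every stored element $p$. It then updates the structures.

\textbf{Forest.}
Each node is a set of elements, and every root is the empty set. Initially there is one root. A \emph{label} is a pair $(\tau,g)$ of a type and a gain $g\in\Gamma$, and a node has at most one child per label. When $v$ arrives, we consider every previously existing node $Z$ of depth less than $h$ and every $g\in\Gamma$ with $g\le f(v|Z)$. If $Z$ has no child labeled $(\tau(v),g)$, then $Z+v$ becomes that child. Nodes are never replaced.

The \emph{key} of a node is the sequence of labels on the path from its root. The utility of a node is at least the sum of the gains in its key.

\textbf{Cheap Proxies.}
For each type $\tau$ and each $a\in\Gamma$, the \emph{class} $(\tau,a)$ consists of the elements of type $\tau$ with utility at least $a$. When a member $u$ arrives, the class performs three steps.
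\begin{enumerate}
\item For each $j$, it updates $p_j$, a member of least cost $c_j$ among those seen so far, including $u$.
\item For each $j$ and each $g\in\Gamma$ with $f(\{u,p_j\})\ge g$, it offers the pair $\{u,p_j\}$ to a slot $(j,g)$. The slot keeps the offered pair whose larger cost in knapsack $j$ is least.
\item For each vector $\mathbf g\in\Gamma^d$ with $f(\{u,p_j\})\le g_j$ for all $j$, it sends $u$ to a reservoir indexed by the class and $\mathbf g$. We call $u$ a \emph{center}. The current $p_1,\ldots,p_d$ are its \emph{companions}, and they are stored as long as the reservoir stores $u$.
\end{enumerate}

\textbf{Reservoirs.}
Let $L=200$ and $m_i=(3L)^{L-i}$. A reservoir has levels $i=0,\ldots,L$. Each level stores an open list, initially empty, and at most one closed list. An arriving center is appended to the open list of level $i$ if its marginal gain over that list is at least $i/L$. When the list has $m_i$ centers, it is closed and replaces the previous closed list, and an empty list is opened.

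\subsection{Theoretical Analysis}

We first show that small elements cost only a constant factor (Lemma~\ref{lem:small}). We then identify when proxies preserve feasibility (Lemma~\ref{lem:proxy}). Finally, we analyze the reservoirs (Lemma~\ref{lem:reservoir}) and use them to handle pairs that conflict in a single knapsack (Lemma~\ref{lem:single}).

\begin{lemma}\label{lem:small}
If an instance has processed a feasible set $R$ of small elements and has no witness, then $f(R)<4.2$.
\end{lemma}
\begin{proof}
Suppose otherwise. Singleton utilities are below $1$, so after passing to a subset we may assume $4.2\le f(R)<5.2$. Let $w$ be the weights of $R$.

We first create slack. If $c_j(R)>1-\sigma$, then $R$ contains at least $1/(4\sigma)$ disjoint groups, each with cost in $[\sigma,2\sigma]$ in knapsack $j$. Remove the group of least weight for each such $j$. The remaining set $R'$ has cost at most $1-\sigma$ in every knapsack, and $w(R')\ge(1-4d\sigma)\cdot4.2>4.03$.

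Consider the plan in which $b_q$ is $\|R'_q\|$ rounded up and $g_q$ is $w(R'_q)/2$ rounded down. The budget condition alone keeps the size in direction $q$ at most $\|R'_q\|+2\mu$. Thus it keeps the cost in knapsack $j$ at most
\[
\sum_q q_j\big(\|R'_q\|+2\mu\big)\le c_j(R')+\frac{\sigma}{2d}\cdot d+2\mu Q\le1.
\]
So the feasibility condition never rejects an element that meets the budget condition.

Let $T$ be the final set of this plan, and call $q$ full if $\|T_q\|\ge b_q$. Let $F$ be the part of $R'$ in full directions. A full direction contributes at least $g_q$ to $f(T)$, so $w(F)\le2f(T)+2\mu Q$. For any other direction, $\sum_{v\in R'_q}f(v|T)\le g_q\le w(R'_q)/2$. Hence~\eqref{eq:basic} gives $w(R'\setminus F)\le2f(T)$. Together, $4.03<4f(T)+\sigma/2$. So $T$ passes its test, a contradiction.
\end{proof}

Let $H$ be a feasible set of large elements. Its \emph{conflict graph} has vertex set $H$. For each knapsack $j$, an edge $j$ joins the two elements of largest cost $c_j$, with ties broken arbitrarily. There are no edges if $|H|\le1$. Let $e(u,v)$ be the number of edges between $u$ and $v$. We always round the weights of $H$ down to multiples of $10\eta$, so that $w(H)\ge f(H)-0.1$.

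\begin{lemma}\label{lem:proxy}
Suppose that $X\subseteq H$ does not contain both ends of edge $j$. If every element of $X$ is replaced by a proxy, the total cost in knapsack $j$ is at most $1$.
\end{lemma}
\begin{proof}
We may assume $|H|\ge2$. Let $u,u'$ be the ends of edge $j$, with $c_j(u)\ge c_j(u')$. Put $y=c_j(X\setminus\{u\})\le h\,c_j(u')$. The proxies of $X\setminus\{u\}$ cost at most $(1+\eta)y$. If $y=0$, at most one proxy has positive cost and we are done. Otherwise $y\ge\gamma$, and
\[
(1+\eta)^2y\le y+y/h\le y+c_j(u').
\]
If $u\notin X$, the right side is at most $y+c_j(u)\le1$. If $u\in X$, then $u'\notin X$, so $1-c_j(u)\ge y+c_j(u')\ge\gamma$. The proxy $p$ of $u$ then satisfies $1-c_j(p)\ge(1-c_j(u))/(1+\eta)\ge(1+\eta)y$.
\end{proof}

The contents of a reservoir change over time. The next lemma compares them with one fixed set, to which~\eqref{eq:basic} can be applied.

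\begin{lemma}\label{lem:reservoir}
Consider a finite run of a reservoir on centers of utility less than $1$, and fix one center $u$. There is a set $B$ with $f(B)\le3m_0$ that has the following property. At every moment after $u$ is received, and for every element $v$ with $f(v)<1$, the reservoir stores a center $c$ that is $u$ or a later center and satisfies
\[
f(v|c)\ge f(v|B)-0.01.
\]
\end{lemma}
\begin{proof}
At level $i$, consider the list that is open when $u$ arrives and the next list, if there is one. Let $B_i$ contain all centers ever placed in these two lists, and let $B=\bigcup_iB_i$. Then $f(B)\le2\sum_im_i\le3m_0$. Call level $i$ \emph{ripe} once both lists have been closed. Level $L$ accepts no center and is never ripe.

Level $0$ accepts every center, so $u\in B$. If level $0$ is not ripe, it still stores $u$, and we take $c=u$.

Otherwise, some level $i$ is ripe while level $i+1$ is not. Let $F$ be the stored closed list of level $i$. Its centers arrived after $u$. Each was either placed in $B_{i+1}$ or rejected by a subset of $B_{i+1}$, so $f(c|B_{i+1})\le(i+1)/L$ for all $c\in F$. On the other hand,
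\[
\sum_{c\in F}f(c|B_{i+1}+v)\ge f(F)-f(B_{i+1}+v)\ge\frac{i\,m_i}L-3m_{i+1}=\frac{(i-1)m_i}{L}.
\]
Thus some $c\in F$ has $f(c|B_{i+1}+v)\ge(i-1)/L$. For this center,
\[
f(v|c)\ge f(v|B_{i+1}+c)=f(v|B_{i+1})+f(c|B_{i+1}+v)-f(c|B_{i+1})\ge f(v|B)-2/L.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:single}
Suppose that an instance has processed $u\in H$ and has no witness. Let $Y$ be the set of $v\in H$ that it processed after $u$ and that satisfy $e(u,v)=1$ and $w_u+w_v>1.51$. Then $|Y|\le C_0$, where $C_0=300m_0$.
\end{lemma}
\begin{proof}
We work in the class $(\tau(u),w_u)$, which contains $u$. For $v\in Y$, let $j(v)$ be the edge between $u$ and $v$. These edges are distinct. Call a member $p$ \emph{cheap for $v$} if $c_{j(v)}(p)\le c_{j(v)}(u)$. In that case $\{p,v\}$ fits in knapsack $j(v)$, and it fits in the others by Lemma~\ref{lem:proxy}. Hence $f(\{p,v\})<1$ for every such $p$ that is stored when $v$ arrives.

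Suppose that $f(\{u,p_{j(v)}\})\ge2-w_v$ when $u$ is processed. From then on, slot $(j(v),2-w_v)$ holds a pair $\{p,p'\}$ of utility at least $2-w_v$, and both of its elements are cheap for $v$. When $v$ arrives, submodularity gives
\[
f(\{p,v\})+f(\{p',v\})\ge f(\{p,p',v\})+f(v)\ge2,
\]
a contradiction. Therefore $u$ is sent to the reservoir with $g_{j(v)}=2-w_v$ for $v\in Y$ and $g_j=2$ elsewhere. Let $B$ be the set given by Lemma~\ref{lem:reservoir} for this reservoir and $u$.

When $v\in Y$ arrives, take the center $c$ provided by that lemma and its companion $p$ for knapsack $j(v)$. Since $c$ is no older than $u$, the companion is cheap for $v$. Also $f(p),f(c)\ge w_u$, so $f(p|c)\le2-w_v-w_u$. Using $f(v|p)\ge f(v|\{p,c\})\ge f(v|c)-f(p|c)$, we obtain
\[
1>f(\{p,v\})\ge w_u+f(v|B)-0.01-(2-w_v-w_u).
\]
As $w_u+w_v>1.51$, this implies $f(v|B)<w_v-0.01$. Now~\eqref{eq:basic} gives $0.01|Y|\le f(B)\le3m_0$.
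\end{proof}

\textbf{The Complexity of PS.}
An instance for small elements stores $O_d(k)$ elements and makes $O_d(1)$ oracle calls per arrival. There are $O_d(\log^{2d}(2/\gamma))$ types, so the number $\Lambda$ of possible keys is $O_d(\log^{2dh}(2/\gamma))$. A tree has at most $\Lambda$ nodes. The classes and their reservoirs use $O_d(\Lambda)$ space and oracle calls per arrival.

\section{The ProxyWindow Framework}\label{sec:pw}

\subsection{The ProxyWindow Algorithm}

Like KW$^+$, PW starts an append-only instance at every arrival and later deletes the redundant ones. KW$^+$ compares instances by their utilities. PW compares their keys, so that a partial solution built from expired elements can be exchanged for an active one and then extended.

The \emph{signature} of an instance is the set of keys of its nodes, together with one extra symbol if it has a witness. Instances for small elements have no keys. Algorithm~\ref{alg:pw} maintains checkpoints $x_1<\cdots<x_s$ and an instance $\I(x_i)$ started at each of them. Checkpoints are renumbered after every deletion.

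\begin{algorithm}
\caption{\textsc{ProxyWindow}, for one target and one kind of instance}\label{alg:pw}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$}
\State Append the checkpoint $t$ with a new instance
\State If $v_t$ is of the relevant kind, let every instance process it
\For{$i=s-1,\ldots,1$}
\While{$\I(x_{i+1})$ has a node whose key does not occur in $\I(x_i)$}
\State Copy the path from its root to this node into $\I(x_i)$ as a new tree
\EndWhile
\State If $\I(x_i)$ has no witness, copy the witness of $\I(x_{i+1})$, if any
\EndFor
\While{some $\I(x_i)$ and $\I(x_{i+2})$ have equal signatures}
\State Delete $x_{i+1}$ and its instance
\EndWhile
\While{$s\ge2$ and $x_2\le t'$}
\State Delete $x_1$ and its instance
\EndWhile
\State Report the witness, if any, of the first checkpoint that is at least $t'$
\EndFor
\end{algorithmic}
\end{algorithm}

The targets form a geometric sequence of ratio $1+1/(30d)$ that starts at $m/(13d)$ and ends once it exceeds $d\theta m/\gamma$. For each target, PW runs one copy of Algorithm~\ref{alg:pw} for small elements and one for large elements. Its solution $S_t$ is the best reported witness, or $\emptyset$ if there is none. The instance $\I(x)$ holds only elements that arrived at time $x$ or later, so $S_t$ is feasible and active.

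\subsection{Theoretical Analysis}

We bound the optimum under the assumption that no witness is reported. Lemma~\ref{lem:split} splits the window between two instances. Lemmas~\ref{lem:scan} and~\ref{lem:explicit} use their forests to obtain a bound with leading term $\sqrt{2d}$. Lemmas~\ref{lem:demand}--\ref{lem:sharp} count conflict edges more carefully to obtain $2\sqrt{d/3}$. Theorem~\ref{thm:main} combines these results.

\begin{lemma}\label{lem:split}
Suppose that Algorithm~\ref{alg:pw} reports no witness at time $t$. There are a time $t_0\le t$ and instances $\I_1$, taken at the end of step $t_0$, and $\I_2$, taken at the end of step $t$, with the following properties.
\begin{enumerate}
\item Neither instance has a witness.
\item Among the active elements of the relevant kind, $\I_1$ has processed those arriving up to time $t_0$, and $\I_2$ has processed the rest.
\item Every key of $\I_1$ occurs in $\I_2$ before any element later than $v_{t_0}$ is processed.
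\end{enumerate}
\end{lemma}
\begin{proof}
The algorithm maintains $x_1\le t'$. If $x_1=t'$, take $t_0=t'-1$ and $\I_2=\I(x_1)$, and let $\I_1$ be an instance that has processed nothing.

Otherwise $x_1<t'<x_2$. Let $t_0\ge x_2$ be the time at which the last checkpoint between $x_1$ and $x_2$ was deleted. Their signatures were equal at that time. The instance $\I(x_2)$ has no witness at time $t$, so neither instance had one at time $t_0$. Take $\I_1=\I(x_1)$ and $\I_2=\I(x_2)$.
\end{proof}

Through Lemma~\ref{lem:sharp}, assume that the copy for large elements reports no witness, and let $H$ be a feasible set of active large elements. Its \emph{sides} $H_1$ and $H_2$ consist of the elements arriving up to $t_0$ and after $t_0$, respectively. All weights in $H$ are below $1$.

A \emph{scan} of $X\subseteq H$ visits the elements of $X$ in arrival order and \emph{takes} some of them. An element is \emph{blocked} once an earlier neighbor in the conflict graph has been taken. The scan holds a node $Z$, initially the original root of $\I_1$. It may take an unblocked element $u$ with any gain $g\in\Gamma$ such that $g\le f(u|Z)$. It then moves to the child labeled $(\tau(u),g)$, which exists once $u$ has been processed.

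After the first side, the scan moves to a node of $\I_2$ with the same key, as provided by Lemma~\ref{lem:split}. Let $Z_1$ and $Z_2$ be the last nodes held in the two instances, and write $Z(v)=Z_i$ for $v\in H_i$. The node held when $v$ is visited is a subset of $Z(v)$.

\begin{lemma}\label{lem:scan}
In any scan, $f(Z_1)$, $f(Z_2)$ and the total gain are less than $1$. Moreover, suppose that $v\in H$ arrives after the first $i$ taken elements and is adjacent to none of them. Let $Z$ be the node of depth $i$ on the path to $Z(v)$. Then $f(Z)$ is at least the sum of the first $i$ gains, and $f(Z+v)<1$.
\end{lemma}
\begin{proof}
The taken elements are pairwise nonadjacent. By Lemma~\ref{lem:proxy}, the sets $Z_1$, $Z_2$ and $Z+v$ are therefore feasible. Every nonempty node is tested when it is first created, and witnesses are copied along with nodes. Hence $f(Z_1),f(Z_2)<1$. The total gain is at most $f(Z_2)$, and the lower bound on $f(Z)$ likewise follows from its key. Finally, $Z$ exists in the instance of $v$'s side before $v$ is processed, so $Z+v$ is tested there.
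\end{proof}

\begin{lemma}\label{lem:explicit}
$f(H)\le\sqrt{2d}+3.01$.
\end{lemma}
\begin{proof}
We scan $H$. Let $G$ be the total gain so far, and let $D=\sqrt{2E}$, where $E$ counts the edges among the unvisited elements. The potential $(1-G)D$ is nonnegative, never increases, and starts at no more than $\sqrt{2d}$.

Suppose that the next element $u$ is unblocked and has $r$ edges to later elements. Let $g$ be $f(u|Z)$ rounded down to $\Gamma$. We take $u$ with gain $g$ if $gD\ge(1-G)r$.

If $u$ is not taken, the potential falls by $(1-G)(D-\sqrt{D^2-2r})\ge(1-G)r/D>g$. If $u$ is taken, the potential falls by at least $gD\ge(1-G)r$. At most $r$ elements $v$ become blocked in this step, and Lemma~\ref{lem:scan} gives $f(v|Z(v))<1-G$ for each of them, where $G$ is the gain before the step.

Thus the potential pays for the marginal gains of the elements that are not taken, and the total gain pays for those that are. The rounding error is at most $\eta$ per element, so $\sum_{v\in H}f(v|Z(v))\le\sqrt{2d}+1+h\eta$. Applying~\eqref{eq:basic} to each side adds $f(Z_1)+f(Z_2)<2$.
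\end{proof}

For the sharper bound, let $\varphi(z)=\min(1,4z_+)$. Define the \emph{demand} of $u,v\in H$ by
\[
\kappa(u,v)=\varphi(w_u+w_v-1)+
\begin{cases}1&\text{if $u,v$ are on the same side and }w_u+w_v>1.51,\\0&\text{otherwise.}\end{cases}
\]
We first show that the conflict graph nearly meets these demands.

\begin{lemma}\label{lem:demand}
Let $C_1=8+2C_0$. The sum of $(\kappa(u,v)-e(u,v))_+$ over all unordered pairs of distinct elements of $H$ is at most $C_1w(H)$.
\end{lemma}
\begin{proof}
Fix $u$ and consider the elements $v$ that arrive later. Pairs with $e(u,v)\ge2$ contribute nothing. A pair with $e(u,v)=1$ contributes $1$ if it lies on one side and $w_u+w_v>1.51$, and nothing otherwise. There are at most $C_0$ such pairs by Lemma~\ref{lem:single}, and there are none unless $w_u>1/2$. They contribute at most $2C_0w_u$.

A pair with $e(u,v)=0$ contributes at most $4(w_u+w_v-1)_+$. Fix a side, and let $Y$ be the set of later nonneighbors $v$ on that side with $w_u+w_v>1$. Suppose $Y\ne\emptyset$, and consider the scan that takes only $u$, with gain $w_u$. Lemma~\ref{lem:scan} gives one node $Z$ with $f(Z)\ge w_u$ and $f(Z+v)<1$ for all $v\in Y$. By~\eqref{eq:basic},
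\[
w(Y)\le f(Z)+|Y|(1-f(Z))\le w_u+|Y|(1-w_u).
\]
Hence $\sum_{v\in Y}(w_u+w_v-1)\le w_u$, and the two sides together contribute at most $8w_u$.
\end{proof}

The next lemma is purely combinatorial and determines the leading constant.

\begin{lemma}\label{lem:degree}
Let $N\subseteq H$ and $D>0$. Suppose that $|N|\le10D/9$ and that $\sum_{v\in N}\kappa(u,v)\le Dw_u$ for every $u\in N$, where the sum includes $v=u$. Then $w(N)\le2D/3$.
\end{lemma}
\begin{proof}
Assume $N\ne\emptyset$. Let $u$ be a heaviest element, of weight $1-x$. Let $u'$ be a heaviest element of $N$ on the other side, of weight $1-y$, and put $y=1$ if there is none. Thus $x\le y$. Write $z_v=w_v-x$. Then $z_v\le1-2x$ for all $v\in N$, and $z_v\le1-x-y$ on the side opposite to $u$. We will use
\begin{equation}\label{eq:ramp}
z\le\lambda\varphi(z)\qquad\text{whenever }\lambda\ge1/4\text{ and }z\le\lambda.
\end{equation}
Since $w(N)=x|N|+\sum_vz_v$, any $\lambda\ge0$ with $z_v\le\lambda\kappa(u,v)$ for all $v\in N$ gives
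\begin{equation}\label{eq:one}
w(N)/D\le10x/9+\lambda(1-x).
\end{equation}

\textbf{Case 1:} $x\ge0.45$. Then $w(N)/D\le\frac{10}{9}\cdot0.55<0.612$.

\textbf{Case 2:} $1/4\le x<0.45$. By~\eqref{eq:ramp}, we may use $\lambda=\max(1/4,1-2x)$ in~\eqref{eq:one}. The resulting bound is convex in $x$. It is below $0.653$ at $x=1/4$ and below $0.638$ at $x=0.45$.

\textbf{Case 3:} $x<1/4$ and $y\ge1/3$. Take $\lambda=\max(0.51,2/3-x)$. Elements with $z_v\le\lambda$ are covered by~\eqref{eq:ramp}. Any other element is on the side of $u$ and has $\kappa(u,v)=2$, so $z_v\le1\le\lambda\kappa(u,v)$. The bound~\eqref{eq:one} is again convex in $x$. It equals $2/3$ at $x=0$ and is below $0.661$ at $x=1/4$.

\textbf{Case 4:} $x<1/4$ and $y<1/3$. Take
\[
\lambda=\max\Big\{0.255,\ \ \frac{1-2x}3,\ \ \frac{\min(0.51+y,\,1-y)-x}2\Big\}.
\]
We claim that $z_v\le\lambda\big(\kappa(u,v)+\kappa(u',v)\big)$ for all $v\in N$. Since $\lambda\ge(1-2x)/3\ge y-x$, the two $\varphi$-terms in these demands sum to at least $\varphi(z_v)+\varphi(z_v-\lambda)$. For $z_v\le\lambda$, the claim follows from~\eqref{eq:ramp}. For $\lambda<z_v\le2\lambda$, it follows from $\varphi(z_v)=1$ and~\eqref{eq:ramp} applied to $z_v-\lambda$.

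Now let $z_v>2\lambda$, so that both $\varphi$-terms equal $1$. If $v$ is on the side of $u$, then $z_v>0.51$ and $\kappa(u,v)=2$. Otherwise $1-y\ge w_v>\min(0.51+y,1-y)$, so $w_v>0.51+y$ and $\kappa(u',v)=2$. In both situations the demands sum to $3$, while $z_v\le1-2x\le3\lambda$. This proves the claim, and hence
\[
w(N)/D\le10x/9+\lambda(2-x-y).
\]
We check the three possible values of $\lambda$ in order.
\begin{itemize}
\item The first gives at most $10x/9+0.51(1-x)<0.661$.
\item The second gives at most $10x/9+2(1-2x)/3\le2/3$.
\item For the third, the bound increases in $y$ up to $y=0.245$ and then decreases. It is therefore at most $10x/9+(0.755-x)(1.755-x)/2$. This is convex in $x$, below $0.663$ at $x=0$, and below $0.658$ at $x=1/4$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:sharp}
$f(H)\le2\sqrt{d/3}+C_2$ for an absolute constant $C_2$.
\end{lemma}
\begin{proof}
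For distinct $u,v\in H$, let $e'(u,v)=\max\{e(u,v),\kappa(u,v)\}$. By Lemma~\ref{lem:demand}, the sum of $e'$ over all unordered pairs is at most $d+C_1w(H)$. For a nonempty set $X\subseteq H$ of elements with positive weights, define
\[
\Delta(X)=\max_{u\in X}\ \frac1{w_u}\sum_{v\in X\setminus\{u\}}e'(u,v).
\]
We first prove that
\begin{equation}\label{eq:peel}
w(X)\le\tfrac23\Delta(X)+25.
\end{equation}
Scan $X$, taking each unblocked $u$ with gain $0.9w_u$ whenever $f(u|Z)\ge0.9w_u$. This gain belongs to $\Gamma$. By Lemma~\ref{lem:scan}, the taken elements have total weight at most $10/9$. The set $N\subseteq X$ of blocked elements therefore satisfies $|N|\le10\Delta(X)/9$. Since $\kappa(u,u)\le4w_u$, Lemma~\ref{lem:degree} applies to $N$ with $D=\Delta(X)+4$.

Let $Y$ be the set of elements of $X$ on one side that are neither taken nor blocked. Then~\eqref{eq:basic} gives $w(Y)\le1+0.9w(Y)$, so $w(Y)\le10$. Altogether, $w(X)\le\frac{10}9+\frac23(\Delta(X)+4)+20$, which implies~\eqref{eq:peel}.

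Now start with all elements of positive weight, and repeatedly remove an element $u$ that attains $\Delta(X)$ for the current set $X$. By~\eqref{eq:peel}, the pairs removed with $u$ have total $e'$-value at least
\[
\tfrac32\,(w(X)-25)_+\,w_u\ \ge\ \tfrac34(w(X)-25)_+^2-\tfrac34(w(X)-w_u-25)_+^2.
\]
Summing over all removals gives $\frac34b^2\le d+C_1(b+25)$, where $b=(w(H)-25)_+$. Therefore
\[
b\le\tfrac43C_1+\sqrt{\tfrac43(d+25C_1)}\le2\sqrt{d/3}+8C_1.
\]
The lemma follows from $f(H)\le w(H)+0.1$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $d\ge1$ and at every time $t$, PW returns a feasible set $S_t$ of active elements with
\[
f(S_t)\ \ge\ \frac{\OPT_t}{\min\{\sqrt{2d}+12,\ \ 2\sqrt{d/3}+C\}}.
\]
For an exponent $p$ that depends only on $d$, it stores $O_d\big((k+\log^p(2/\gamma))\log(2\theta/\gamma)\big)$ elements and numbers, and it makes $O_d\big(\log^p(2/\gamma)\log(2\theta/\gamma)\big)$ oracle calls per arrival.
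\end{theorem}
\begin{proof}
Suppose that neither copy reports a witness for some target $U$. By Lemmas~\ref{lem:split} and~\ref{lem:small}, the small elements of an optimal solution split into two sets of utility less than $4.2U$ each. Lemmas~\ref{lem:explicit} and~\ref{lem:sharp} bound the utility of its large elements. By subadditivity,
\[
\OPT_t<\rho U,\qquad\text{where }\rho=\min\{\sqrt{2d}+11.5,\ 2\sqrt{d/3}+C_2+8.4\}\le13d.
\]
If $\OPT_t>0$, then $m\le\OPT_t\le d\theta m/\gamma$. The largest target $U\le\OPT_t/\rho$ therefore exists and has a reported witness. The resulting factor is at most $\rho(1+1/(30d))<\rho+1/2$. The resource bounds are verified next.
\end{proof}

\textbf{The Complexity of PW.}
After the copying step, the signatures form a chain under inclusion. After the deletions, no three of them are equal. Hence each copy keeps $O(1)$ checkpoints for small elements, or $O(\Lambda)$ checkpoints for large elements. Every imported tree adds a new key, so an instance has at most $\Lambda$ trees and $\Lambda^2$ nodes. One target thus needs $O_d(k+\Lambda^3)$ space and $O_d(\Lambda^3)$ oracle calls per arrival. There are $O_d(\log(2\theta/\gamma))$ targets, so we may take $p=6dh$. In particular, the space is $O_d(\gamma^{-1}\log(2\theta/\gamma))$. For fixed $d$, this is nearly linear in $\gamma^{-1}$ and independent of $W$, as for KW$^+$.

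\subsection{Discussion}\label{sec:discussion}

In an append-only stream, one instance of each kind per target suffices, and $H$ has only one side. Case~4 of Lemma~\ref{lem:degree} then does not occur, and $\lambda=0.51$ suffices in Case~3. The constant $2/3$ in that lemma and in~\eqref{eq:peel} can therefore be replaced by $0.661$. The same removal argument gives the factor $\sqrt{1.322\,d}+O(1)\le1.15\sqrt d+O(1)$. Since $2/\sqrt3>1.154$, the lower bound below shows that sliding windows are strictly harder for large $d$.

\section{A Matching Lower Bound}\label{sec:lower}

In this section, let $d\ge4$ and
\[
K=\Big\lfloor\tfrac23\big(1+\sqrt{3d+1}\big)\Big\rfloor\ >\ 2\sqrt{d/3}-\tfrac13 .
\]
Then $K\ge3$ and $\lceil3K^2/4\rceil-K\le d$. Assume $W\ge K$, and put $n=\lfloor\sqrt{W/K}\rfloor$. The utility is $f(S)=|S|$.

\subsection{The Hard Streams}

\textbf{Elements.}
Each element is a \emph{dummy} or an \emph{item}. A dummy costs $1$ in every knapsack. An item has one of $K$ roles, of which $a=\lfloor K/2\rfloor$ are early and $K-a$ are late.

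A \emph{group} consists of one block of $n$ positions for each early role, or one for each late role, in increasing order of role. The stream has $n$ early groups followed by one late group. Position $i$ of a block has number $(g-1)n+i$ in early group $g$, and number $i$ in the late group.

Every block has a bit string in $\{0,1\}^n$ and a pointer in $[n]$. A position holds an item of the block's role if its bit is $1$, and a dummy otherwise. There is also a master string in $\{0,1\}^n$ with a pointer $g^*$. If bit $g$ of the master string is $0$, all of early group $g$ is replaced by dummies.

Finally, we append dummies until the window begins at the first position of early group $g^*$. This is possible because the groups have total length at most $Kn^2\le W$.

\textbf{Costs.}
Let $\zeta=1/(12n^2)$. For $\ell\in[n^2]$, define
\[
\alpha(\ell)=\tfrac23+\ell\zeta,\qquad\beta(\ell)=\tfrac13-\ell\zeta-\tfrac\zeta2.
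\]
Then $\alpha(\ell)+\beta(\ell')\le1$ exactly when $\ell\le\ell'$. We use two kinds of knapsacks.
\begin{itemize}
\item Roles $r<r'$ that are both early or both late share two knapsacks. An item of role $r$ with number $\ell$ has costs $(\alpha(\ell),\beta(\ell))$. An item of role $r'$ has costs $(\beta(\ell^*),\alpha(\ell^*))$, where $\ell^*$ is the number of the pointed position in block $r$ of its own group. The two items fit in these knapsacks exactly when $\ell=\ell^*$.
\item An early role and a late role share one knapsack. An item of the early role in group $g$ costs $\alpha(g)$, and an item of the late role costs $\beta(g^*)$. The two items fit in this knapsack exactly when $g\le g^*$.
\end{itemize}
This uses $K(K-1)-a(K-a)=\lceil3K^2/4\rceil-K$ of the $d$ knapsacks. All unspecified costs equal a filler value, which may be either $0$ or $\zeta/(2K)$.

Every role pays more than $1/2$ in some knapsack, so two items of the same role never fit together. A dummy fits with no other element. Thus $k\le K$ and $\theta=1$. We may take $\gamma=1/5$ with the zero filler, and $\gamma=1/(24W)$ with the positive filler.

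\subsection{Theoretical Analysis}

We use the standard information bound for the index problem (see~\cite{KNR}), and include its proof.

\begin{lemma}\label{lem:index}
Let $X\in\{0,1\}^n$ and $i\in[n]$ be uniform and independent, and let $R$ be independent of both. Suppose that an $M$-bit message $\Pi$ is computed from $(X,R)$, and a bit $b$ from $(\Pi,i,R)$. Then
\[
\big|\Pr[b=1\mid X_i=1]-\Pr[b=1\mid X_i=0]\big|\le\sqrt{2M/n}.
\]
\end{lemma}
\begin{proof}
The bits of $X$ are independent, so the mutual information satisfies
\[
I(X_i;\Pi,i,R)=\frac1n\sum_jI(X_j;\Pi\mid R)\le\frac Mn.
\]
If the difference in the statement is $\epsilon$, then $b$ or $1-b$ equals $X_i$ with probability $(1+\epsilon)/2$. By Fano's inequality, the information is at least $1-\mathrm{H}_2((1+\epsilon)/2)\ge\epsilon^2/2$, where $\mathrm H_2$ is the binary entropy.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm for $f(S)=|S|$ under $d\ge4$ knapsack constraints. Suppose that at each time, with probability at least $2/3$, it returns a feasible set of active elements with utility greater than $\OPT_t/K$. Then it uses at least $n/(18(K+1)^2)=\Omega(\sqrt W/d^{5/4})$ bits of memory. This holds on the streams above, with either filler.
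\end{theorem}
\begin{proof}
In the distribution $\mathcal D_0$, all pointers are uniform and independent. The strings are chosen independently and uniformly, conditioned on each pointed bit being $0$. No two elements of the final window then fit together. Indeed, two early items or two late items would require an item at a pointed position. An early item and a late item would require an item of group $g^*$, since the earlier groups have expired. Hence the optimum is $1$.

Obtain $\mathcal D_1$ from $\mathcal D_0$ by setting the pointed bit of the master string to $1$. For $r=1,\ldots,K$, obtain $\mathcal D_{r+1}$ from $\mathcal D_r$ by setting to $1$ the pointed bit of the block of role $r$ in group $g^*$ or in the late group. Under $\mathcal D_{K+1}$, these $K$ pointed items are active. They are also feasible: in each shared knapsack, two of them cost $1-\zeta/2$ together, and the fillers in any knapsack add at most $\zeta/2$. Hence the optimum is $K$.

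Let $P_i$ be the probability that the final output has at least two elements under $\mathcal D_i$. Then $P_0\le1/3$ and $P_{K+1}\ge2/3$.

Consecutive distributions differ in the pointed bit of one string. Cut the stream at the end of that string's block, or after the last early group in the case of the master string. Treat all other strings and pointers, and the algorithm's coins, as the shared randomness $R$. Given $R$, the part before the cut is determined by the string, and the part after the cut is determined by its pointer. If the algorithm uses $M$ bits, its state at the cut is a message as in Lemma~\ref{lem:index}. Therefore $|P_{i+1}-P_i|\le\sqrt{2M/n}$. Summing gives $1/3\le(K+1)\sqrt{2M/n}$, as required.
\end{proof}

For fixed $d$, the factor of PW is thus optimal up to an additive constant among algorithms whose memory is polynomial in $k$, $\log W$, $\log\theta$ and $\log(1/\gamma)$. When zero costs are allowed, the lower bound also permits any dependence on $k$, $\theta$ and $\gamma$. When all costs must be positive, it does not cover memory polynomial in $1/\gamma$.

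\section{Related Work}\label{sec:related}

\begin{table}[h]
\centering\small
\caption{Approximation factors in small memory. Smaller is better, and arbitrarily small error terms are omitted.}\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Result}&\textbf{Data model}&\textbf{Constraint}&\textbf{Factor}\\\hline
Badanidiyuru et al.~\cite{BMKK}&append-only&cardinality&$2$\\
Hajiaghayi et al.~\cite{HMM}&append-only&$1$-knapsack&$2$\\
Yu et al.~\cite{YXC}&append-only&$d$-knapsack&$1+2d$\\
Epasto et al.~\cite{ELVZ}&sliding window&cardinality&$3$\\
KW$^+$~\cite{WLT}&sliding window&$d$-knapsack&$(2+2d)/(1-\min(\delta,1/2))$\\\hline
PW (Theorem~\ref{thm:main})&sliding window&$d$-knapsack&$\min\{\sqrt{2d}+12,\ 2\sqrt{d/3}+C\}$\\
Lower bound (Theorem~\ref{thm:lower})&sliding window&$d$-knapsack&more than $2\sqrt{d/3}-1/3$\\\hline
\end{tabular}
\end{table}

\textbf{Submodular maximization in streams.}
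Table~\ref{tab:compare} lists the closest results. In append-only streams, the factor $2$ is optimal for a cardinality constraint~\cite{FNSZ}, and it was recently attained for one knapsack~\cite{HMM}. For $d$ knapsacks, the published single-pass factors that we know of are linear in $d$~\cite{YXC,WLT,Cui}.

Smooth histograms~\cite{BO} and their variants~\cite{CNZ,KR} transfer append-only algorithms to sliding windows at the price of doubling the factor. This gives $2+4d$ from~\cite{YXC}. It also gives $4$ for one knapsack from~\cite{HMM}, which is better than our bound for $d=1$. Our deletion rule comes from this line of work and from~\cite{ELVZ,WLT}, with signatures in place of utilities.

\textbf{Algorithmic techniques.}
The treatment of small elements combines thresholding~\cite{BMKK} with the familiar idea of rounding costs and guessing how the budget is divided~\cite{GNR}. Branching on guessed marginal gains, as in our forest, is used by Huang et al.~\cite{HKMY}. Choosing elements by their gain per conflict resembles the greedy square-root approximation for set packing~\cite{HKT}. Keeping two dissimilar candidates is related to the two-item routine of~\cite{HKY} and to diameter estimation over sliding windows~\cite{CSS}.

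\textbf{Lower-bound techniques.}
Enforcing an equality with two knapsacks is a standard device in hardness proofs~\cite{KS}. Chains of index problems appear in~\cite{CDK,FNSZ}, and finely spaced costs are used for non-monotone utilities in~\cite{HMM}. Our construction lets expiration supply one of the two inequalities for half of the pairs of roles, which saves a quarter of the knapsacks.

\section{Conclusion}\label{sec:conclusion}

We reduced the approximation factor for SMDK over sliding windows from linear in $d$ to $2\sqrt{d/3}+O(1)$, with memory independent of the window size. We also proved that this factor is optimal up to the additive constant in the small-memory regime described in Section~\ref{sec:lower}. The exact factor for small $d$ remains open, as does the best factor attainable with time and memory polynomial in $d$.

\end{document}
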